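# Time Averages of Distributed Solvers for Singular Linear Equations over Fading Links

Claude

*Autonomous unpublished manuscript*

**Abstract:** The primal-dual solver of Wang and Elia (2014) tolerates additive link noise even when $A$ is singular, and a time average of its iterates recovers a solution of $Ax=b$. We ask what this average does when the link gains also fluctuate independently, by bounded zero-mean amounts of relative size $\varepsilon$. Let $A$ be singular with a connected bipartite graph, and let the additive noise have a bounded density and finite moments. For every $\varepsilon>0$ the average then fails to converge in probability to the solution. The same holds for every network of strictly proper linear time-invariant nodes with scalar messages that is exact for nonsingular matrices near $A$. For the Wang–Elia solver with nullity one, gains supported on an interval and small $\varepsilon$, we find the limit: each coordinate of the average converges in law to a Cauchy variable centered at the least norm solution. We compute its scale to leading order in $\varepsilon$ whenever an explicit coefficient is nonzero.

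**Keywords:** Singular linear equations, distributed computation, fading links, multiplicative noise, time averaging, Cauchy law.

## 1. INTRODUCTION

A network that computes over imperfect links needs a way to remove their errors. Wang and Elia (2014) gave a simple one for a consistent system

$$Ax=b,\qquad A\in\mathbb R^{n\times n}. \tag{1}$$

They run a primal-dual iteration with constant step size on the bipartite graph of $A$, and each node averages its own iterates. When $A$ is singular, additive noise makes the dual variable perform a random walk in $\ker A'$. The primal nodes never see this walk, because its contributions cancel in the sums they receive.

That cancellation needs exact link gains. In this paper we ask what the time average computes when the gains are correct only in the mean. The expected iterates are unchanged, so one might expect these errors to average out too.

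For nonsingular problems with weak noise they do. Lakshminarayanan and Szepesvári (2017) prove mean square convergence of the average when the mean dynamics are stable and the constant step is small. Multiplicative noise can produce power-law tails (Kesten, 1973), with an index that normally varies with the parameters, as in Gürbüzbalaban et al. (2021). In consensus networks, Wang and Elia (2012) connect Lévy flights with the loss of mean square stability, and Allegra et al. (2016) study phase transitions caused by multiplicative noise. For singular equations, Wang and Bertsekas (2014) show that vanishing simulation errors can cause divergence, and they propose stabilized iterations.

The closest limit theorem is that of Gao et al. (2015). They obtain stable limits for sums along affine recursions that satisfy contraction and irreducibility conditions. At index one, their theorem involves a centering that may grow logarithmically. Its limit may be asymmetric, and the parameters are integrals against implicitly defined measures.

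We prove two results. First, time averaging fails on singular systems at every positive level of fading, and higher order time-invariant nodes do not repair it. This needs no stationary law and no restriction on the nullity. Second, for the Wang–Elia solver with nullity one and weak fading, the tail index is exactly one over a whole interval of noise levels. The average then has a symmetric Cauchy limit centered at the solution, with a scale that we compute to leading order in the nondegenerate case.

The mechanism is a loop. Fading leaks the dual random walk into the primal variable and then back into the walk, whose steps become proportional to its size. The walk is still a martingale, so its excursions reach height $R$ with probability of order $1/R$.

Section 2 describes the model. Section 3 proves the failure of averaging, and Section 4 derives the Cauchy limit. Section 5 treats the example of Wang and Elia, and Section 6 concludes.

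## 2. THE SOLVER OVER FADING LINKS

The graph has a primal node for each column of $A$ and a dual node for each row. Each $a_{ij}\neq0$ gives one link in each direction. With primes denoting transposes, the nodes receive

$$\begin{aligned}\mathrm{in}_x(k)&=-(A+\hat F_k)'\nu(k)+w(k),\\ \mathrm{in}_\nu(k)&=(A+F_k)x(k)-b+v(k),\end{aligned}\tag{2}$$

where $(F_k)_{ij}=\varepsilon a_{ij}\xi_{ij}(k)$ and $(\hat F_k)_{ij}=\varepsilon a_{ij}\hat\xi_{ij}(k)$. The Wang–Elia solver is

$$\begin{aligned}x(k+1)&=(1-2\gamma)x(k)+\gamma\,\mathrm{in}_x(k),\\ \nu(k+1)&=\nu(k)+\gamma\,\mathrm{in}_\nu(k).\end{aligned}\tag{3}$$

For $\varepsilon=0$ this is their iteration (8), with the noise rescaled by $\gamma$ and the sign of the dual update taken from their flow (5). We assume the following throughout.

- **(A1)** $A$ is singular, (1) is consistent, and the bipartite graph is connected.
- **(A2)** The $\xi_{ij}(k)$ and $\hat\xi_{ij}(k)$ have a common law with bounded support, mean zero and variance one.
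- **(A3)** The entries of $w(k)$ and $v(k)$ have a common law with mean zero, variance $s^2$, a bounded density and finite moments of all orders.
- **(A4)** All these variables are independent, and the initial state is deterministic.

Let $x^*$ be the least norm solution of (1), and define

$$\bar x_{k_0,T}=\frac1T\sum_{k=k_0}^{k_0+T-1}x(k).$$

The letters $c$ and $C$ denote positive constants that may change from line to line.

## 3. FAILURE OF TIME AVERAGING

In this section each node may be any nonzero, strictly proper, finite-dimensional LTI system with one input and one output, in a minimal realization. Different nodes may have different dynamics. The inputs are (2), and the outputs are the $x_j$ and $\nu_i$.

We call the network *exact near $A$* if there are nonsingular matrices $\tilde A$ arbitrarily close to $A$ with the following property. With the same nodes and with weights $\tilde A$, the noiseless network has, for every $b$, an equilibrium at which $x=\tilde A^{-1}b$. Solver (3) is exact near $A$ for every $\gamma>0$.

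**Theorem 1.** *Assume (A1)–(A4), and let the network be exact near $A$. For every $\varepsilon>0$ and every nonzero $\theta\in\mathbb R^n$ there is a constant $C$ such that, for all $\delta>0$,*

$$\limsup_{T\to\infty}\ \sup_{k_0\ge0,\ a\in\mathbb R}\mathbf P\big(|\theta'\bar x_{k_0,T}-a|\le\delta\big)\le C\sqrt\delta .$$

**Proof.** Stack the node realizations into block diagonal matrices $(\mathsf A,\mathsf B,\mathsf C)$ with total state dimension $d$. The state matrix at time $k$ is

$$M_k=\mathsf A+\mathsf BH_k\mathsf C,\qquad H_k=\begin{pmatrix}0&-(A+\hat F_k)'\\A+F_k&0\end{pmatrix}.$$

We extend this i.i.d. sequence to negative times and put $W=\mathbf EM_k$.

*Step 1: consequences of exactness.* If $I-W$ were invertible, the equilibria would be bounded by $C\|b\|$ for all $\tilde A$ near $A$. Then $\tilde A^{-1}$ would stay bounded, which is impossible. Hence $W\mathbf e=\mathbf e$ for some real $\mathbf e\ne0$. Observability gives $\mathsf C\mathbf e\neq0$. Also, each primal node has an equilibrium with nonzero output, so its transfer function has no zero at $1$.

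*Step 2: the transposed network grows quickly.* Put $\vartheta=(\theta,0)$ and $k_1=k_0+T-2$. Define

$$V_0=\mathsf C'\vartheta,\qquad V_{j+1}=\mathsf C'\vartheta+M_{k_1-j}'V_j,\qquad Y_j=\mathsf B'V_j .$$

The law of this Markov chain does not depend on $k_0$ or $T$. Let $\tau$ be the first $j$ with $\|V_j\|\ge R$. We claim that

$$\mathbf E\tau\le C(1+R). \tag{4}$$

Let $m_j=\mathbf e'V_j$. Then $m_j-j\,\mathbf e'\mathsf C'\vartheta$ is a martingale, and $\|V_{j\wedge\tau}\|\le C(1+R)$. If $\mathbf e'\mathsf C'\vartheta\ne0$, optional stopping gives (4).

Suppose that $\mathbf e'\mathsf C'\vartheta=0$. We first show that, for some $L$,

$$\mathbf E[(m_{j+L}-m_j)^2\mid V_j]\ge c(1+\|V_j\|^2). \tag{5}$$

Run the chain from an arbitrary deterministic $V_0$, with forcing $a\mathsf C'\vartheta$ for a scalar $a$. Then $\mathbf E(m_L-m_0)^2$ is a positive semidefinite quadratic form in $(V_0,a)$, nondecreasing in $L$. It suffices to show that these forms have no common nonzero null vector.

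At a common null vector, all increments $Y_j'(H_{k_1-j}-\mathbf EH_0)\mathsf C\mathbf e$ vanish almost surely. The entries of $H_k$ are independent and $\mathsf C\mathbf e\ne0$. Hence there is a node $\alpha$ with $(Y_j)_\alpha=0$ for all $j$.

The sequence $(Y_j)_\alpha$ is the output of the transposed node $\alpha$, driven by $a\vartheta_\alpha+(H_{k_1-j}'Y_j)_\alpha$. Its transfer function is nonzero, so its initial state and output determine its input. The input is therefore deterministic. Computing its conditional variance shows that $Y_j$ vanishes at every neighbor of $\alpha$. By connectedness, $Y_j=0$ for all $j$.

Each transposed node now has constant input $a\vartheta_\alpha$ and zero output. Primal nodes have no zero at $1$, so $a=0$. Minimality then gives $V_0=0$. This proves (5).

Let $f(0)=f'(0)=0$ and $f''(m)=1/(1+m^2)$, so that $0\le f(m)\le\pi|m|/2$. Both $|m_j|$ and $|m_{j+L}|$ are at most $C(1+\|V_j\|)$. Taylor's formula and (5) give

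$$\mathbf E[f(m_{j+L})-f(m_j)\mid V_j]\ge c .$$

Stop at the first multiple of $L$ at which $\|V_j\|\geq R$. Up to that time $f(m_j)\le C(1+R)$, so optional stopping proves (4).

*Step 3: conditioning on the fading.* For $0\le j\le T-2$, the vector $Y_j$ is the coefficient of $(w,v)(k_1-j)$ in $T\theta'\bar x_{k_0,T}$. By (A3), given all the fading variables, $\theta'\bar x_{k_0,T}$ has a density bounded by $CT/\max_{j\le T-2}\|Y_j\|$.

Controllability of $(\mathsf A,\mathsf B)$ and boundedness of $H_k$ give

$$\|V_j\|\le C\big(1+\max_{0\le i<d}\|Y_{j+i}\|\big).$$

Take $R=\sqrt\delta\,T$. For large $T$, (4) shows that $\tau\le T-d-1$ except with probability $C\sqrt\delta$. On that event the conditional density is at most $C/\sqrt\delta$. The theorem follows. □

Thus no coordinate of the average converges in probability to a constant, however many initial samples are discarded.

## 4. THE CAUCHY LIMIT FOR NULLITY ONE

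We return to solver (3). The centered Cauchy law of scale $\Gamma$ has characteristic function $e^{-\Gamma|t|}$.

**Theorem 2.** *Assume (A1)–(A4). Let $A$ have rank $n-1$, let $0<\gamma<\min\{1,2/\|A\|_2^2\}$, and let the support of $\xi_{ij}(k)$ be an interval. There is $\varepsilon_0>0$ such that the following hold for solver (3), for $0<\varepsilon\le\varepsilon_0$ and every nonzero $\theta\in\mathbb R^n$.*

*(a) The pair $(x(k),\nu(k))$ converges in law. The limit does not depend on the initial state and has finite moments of every order $p\in(0,1)$. Under it, $|\theta'x|$ has infinite mean.*

*(b) As $T\to\infty$, $\theta'(\bar x_{0,T}-x^*)$ converges in law to a centered Cauchy variable of scale $\Gamma_\varepsilon(\theta)\in(0,\infty)$. For fixed $N$, the errors $\theta'(\bar x_{iT,T}-x^*)$, $0\le i<N$, converge jointly to independent copies of it.*

*(c) Let $u$ and $r$ be unit vectors with $A'u=0$ and $Ar=0$. If the coefficient of $\varepsilon$ below is nonzero, then as $\varepsilon\to0$,*

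$$\Gamma_\varepsilon(\theta)=\frac{\gamma s\,|\theta'r|}{2\pi}\Big(\sum_{i,j}u_i^2a_{ij}^2r_j^2\Big)^{1/2}\varepsilon+O(\varepsilon^2). \tag{6}$$

**Remark 3.** Without fading, the dual variable has no limit law and the primal variable has bounded variance. Weak fading gives the dual variable a limit law, under which the primal variable has no mean. Part (b) also supplies a local remedy. A node can take the median of $N$ window averages. As $T\to\infty$, its error converges in law to the median of $N$ independent centered Cauchy variables, which is of order $N^{-1/2}$ in probability.

### 4.1 An Invariant Cone and the Stationary Law

Choose $\nu^*$ with $2x^*+A'\nu^*=0$. Put $z^*=(x^*,\nu^*)$ and $z_k=(x(k),\nu(k))-z^*$. Then

$$z_{k+1}=M_kz_k+\zeta_k,\qquad M_k=W+\Delta_k, \tag{7}$$

where $\zeta_k=\Delta_kz^*+\gamma(w(k),v(k))$ and

$$W=\begin{pmatrix}(1-2\gamma)I&-\gamma A'\\ \gamma A&I\end{pmatrix},\qquad \Delta_k=\gamma\begin{pmatrix}0&-\hat F_k'\\F_k&0\end{pmatrix}.$$

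We omit the time index for a generic copy. The vector $\mathbf e=(0,u)$ satisfies $W\mathbf e=W'\mathbf e=\mathbf e$ and $\mathbf e'\Delta\mathbf e=0$.

The eigenvalues of $W$ are $1-\gamma\pm\gamma\sqrt{1-\sigma^2}$, where $\sigma$ runs over the singular values of $A$. Apart from the simple eigenvalue $1$, they lie in the open unit disc. Choose a norm on $\mathbf e^\perp$ with $|Wy|\le\varrho|y|$, where $\varrho<1$.

Write $z=\eta\mathbf e+y$ with $y\perp\mathbf e$, and put $|z|=|\eta|+|y|$. For every $M$ in the support, $z^+=Mz$ satisfies

$$|\eta^+-\eta|\le C_0\varepsilon|y|,\qquad |y^+-Wy|\le C_0\varepsilon|z|. \tag{8}$$

Set $\varrho_1=(1+\varrho)/2$ and $\kappa=C_0\varepsilon/(1-\varrho_1)$. Define

$$K=\{z:|y|\le\eta\},\qquad D(z)=\max\{0,|y|-\kappa|\eta|\}.$$

Finally, let $\Pi_k=M_{k-1}\cdots M_0$ and $\lambda_k=\mathbf e'\Pi_k\mathbf e$.

**Lemma 4.** *For sufficiently small $\varepsilon>0$ and every $M$ in the support:*

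*(i) $D(Mz)\le\varrho_1D(z)$, and $|z|\le4D(z)$ outside $K\cup(-K)$.*

*(ii) $M$ maps $K$ into itself. On $K\setminus\{0\}$ it multiplies $\eta$ by a factor in $[\frac12,\frac32]$, and it acts on the directions $y/\eta$ as a $\varrho_1$-contraction.*

*(iii) $\lambda_k$ is a positive martingale, and $\|\Pi_k\|\le4\lambda_k$. For $0<p<1$, $\mathbf E\lambda_k^p$ decays geometrically. With $C$ independent of $\varepsilon$ and $R>0$,*

$$\mathbf E\sum_{k\ge0}\frac{\lambda_k^2}{(1+\lambda_k/R)^3}\le C\varepsilon^{-4}R. \tag{9}$$

**Proof.** Take $\varepsilon$ so small that $\kappa\le\frac12$ and $\varrho+2C_0\varepsilon\le\varrho_1$. For $\kappa\le a\le1$, (8) gives

$$|y^+|-a|\eta^+|\le(\varrho+2C_0\varepsilon)|y|-(a-C_0\varepsilon)|\eta|\le\varrho_1(|y|-a|\eta|).$$

Taking $a=\kappa$ proves the first part of (i). The second holds because $D(z)\ge|y|/2$ when $|y|>|\eta|$. Taking $a=1$ and using (8) proves the first two claims of (ii). The map on directions has derivative $W|_{\mathbf e^\perp}+O(\varepsilon)$, which proves the third.

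If $|z|\le\frac12$, both vectors $\Pi_k(\mathbf e\pm z)$ lie in $K$. Their $\eta$-components add to $2\lambda_k$, so their norms add to at most $4\lambda_k$. Thus $\|\Pi_k\|\le4\lambda_k$.

Condition on $\Pi_k\mathbf e=(x,\nu)$. The next primal vector $x^+$ satisfies $\operatorname{Var}x_j^+=\gamma^2\varepsilon^2\sum_la_{lj}^2\nu_l^2$. Also $\lambda_{k+2}-\lambda_{k+1}=\gamma u'F_{k+1}x^+$. No row of $A$ is zero, so the conditional variance of $\lambda_{k+2}$ is at least

$$\gamma^4\varepsilon^4\sum_{i,j}a_{ij}^4u_i^2\nu_i^2\ge c\varepsilon^4(u'\nu)^2=c\varepsilon^4\lambda_k^2. \tag{10}$$

For smooth concave $\varphi$, Taylor's formula now gives

$$\mathbf E[\varphi(\lambda_k)-\varphi(\lambda_{k+2})]\ge c\varepsilon^4\,\mathbf E\Big[\lambda_k^2\min_{[\lambda_k/4,\,9\lambda_k/4]}|\varphi''|\Big].$$

The choice $\varphi(t)=t^p$ gives geometric decay. The choice $\varphi(t)=Rt/(R+t)$, summed over $k$, gives (9). □

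**Proof of Theorem 2(a).** By Lemma 4(iii), the series $\sum_{j\ge1}M_{-1}\cdots M_{-j+1}\zeta_{-j}$ converges almost surely and has moments of all orders $p\in(0,1)$. Its shifts form a stationary ergodic solution of (7). Call its law $\mu$.

Any other solution differs from this one by $\Pi_k$ applied to the initial difference, which is almost surely summable. This proves convergence in law. It also allows us to study time averages using the stationary solution. If $|\theta'x|$ had finite stationary mean, the ergodic theorem would contradict Theorem 1. □

We record two more facts about $\mu$. Since $D(z_{k+1})\le\varrho_1D(z_k)+|\zeta_k|$, every moment of $D$ under $\mu$ is bounded uniformly in small $\varepsilon$.

Let $\mathcal P$ be the transition operator of (7). On $K\cup(-K)$, the matrix $M$ preserves the sign of $\eta$. With Lemma 4(i), this gives $0\le\mathcal P|\eta|-|\eta|\le C(1+D)$. Hence

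$$\ell=\int(\mathcal P|\eta|-|\eta|)\,d\mu$$

is finite. Since $\mathcal P\eta=\eta$ and $\mu$ is stationary,

$$\int(\mathcal Pf-f)\,d\mu=a_1\ell\quad\text{whenever }f-a_1|\eta|-a_2\eta\in L^1(\mu). \tag{11}$$

### 4.2 The Contribution of One Excursion

In this subsection and the next, $\varepsilon$ is fixed and constants may depend on it. Choose $\beta\perp\mathbf e$ with $(I-W')\beta=(\theta,0)$, and define

$$h(z)=\mathbf E\exp\Big(i\sum_{k\ge0}\beta'\Delta_k\Pi_kz\Big),\qquad \psi_t(z)=\frac{1-h(tz)}t .$$

The function $h$ is the characteristic function of the random vector $U=\sum_k\Pi_k'\Delta_k'\beta$. Conditioning on the first step gives

$$h(z)=\mathbf E[e^{i\beta'\Delta z}h(Mz)]. \tag{12}$$

The use of such a companion series follows Gao et al. (2015). The maximum principle below adapts the Choquet–Deny argument used for the renewal theorem in Feller (1971, Chapter XI).

**Lemma 5.** *Uniformly in $t>0$,*

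$$|\psi_t(z+d)-\psi_t(z)|\le C\big(|d|+\sqrt{|z||d|}\big). \tag{13}$$

*There is $c_*\in\mathbb C$ such that every locally uniform limit point $\psi$ of $\psi_t$, as $t\downarrow0$, satisfies $\mathbf E\psi(Mz)=\psi(z)$ and equals $c_*\eta$ on $K$.*

**Proof.** *Step 1: bounds.* For $R>1$, let $\tau_R$ be the first $k$ with $\lambda_k\ge R$. Since $\lambda_k\to0$, optional stopping and (9) give

$$\mathbf E[\lambda_{\tau_R};\tau_R<\infty]=1,\qquad \mathbf E\sum_{k<\tau_R}\lambda_k^2\le CR. \tag{14}$$

For $0<|z|<1$, take $R=1/|z|$. The series defining $h(z)$, stopped at $\tau_R$, has mean zero and variance at most $C|z|$. It differs from the full series with probability at most $|z|$. Thus $|1-h(z)|\le C|z|$ for all $z$. Now apply Cauchy–Schwarz to

$$h(z+d)-h(z)=h(d)-1+\mathbf E[(e^{iU'z}-1)(e^{iU'd}-1)],$$

using $\mathbf E|e^{iU'z}-1|^2=2\operatorname{Re}(1-h(z))$. This gives (13).

Since $\mathbf E\Delta=0$, the same bound on $1-h$ and (12) give

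$$|h(z)-\mathbf Eh(Mz)|\le C|z|^2. \tag{15}$$

Hence every limit point satisfies $\mathbf E\psi(Mz)=\psi(z)$.

*Step 2: each limit point is linear on $K$.* Let $\mathcal Q$ be the class of real functions on $K\setminus\{0\}$ such that

$$|q|\le C,\qquad |q(z)-q(\tilde z)|\le C\sqrt{|z-\tilde z|/|z|},\qquad q(z)=\mathbf E\Big[\frac{\mathbf e'Mz}{\eta}\,q(Mz)\Big].$$

For a suitable fixed $C$, it contains the real and imaginary parts of $\psi/\eta$. It is compact for locally uniform convergence, and it is invariant under negation and under dilations of $z$. The weights in the last condition are positive and have mean one.

Let $G$ be a finite product of matrices in the support of $M$. By Lemma 4(ii), it has a unique fixed direction in $K$, which attracts all the others. Let $\rho_G>0$ be the corresponding eigenvalue.

The quantity $q(\rho_Gz)-q(z)$ attains a maximum $m\ge0$ over all $q\in\mathcal Q$ and all $z$. At a maximizing pair, the averaging condition and continuity show that the maximum is also attained at $Mz$, for every $M$ in the support. It is therefore attained at every $G^jz$. Since $|G^{j+1}z-\rho_GG^jz|=o(|G^jz|)$,

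$$q(G^{j+1}z)-q(G^jz)\to m .$$

Boundedness of $q$ forces $m=0$. Using negation, we conclude that every $q\in\mathcal Q$ is invariant under dilation by $\rho_G$.

The products of a fixed length $L$ form a connected set containing $W^L$, and $\rho_G$ is continuous on it. We have $\rho_{W^L}=1$. For large $L$ some product has $\rho_G<1$, because $\|\Pi_L\|\to0$. So $q$ is invariant under an interval of dilations, and hence under all of them.

It follows that $q$ attains its maximum and its minimum. Both values propagate along $W^jz\to\eta\mathbf e$, so both equal $q(\mathbf e)$. Thus $q$ is constant.

*Step 3: the constant is unique.* By Step 2 and Arzelà–Ascoli, $\psi_\delta(z)/\eta-\psi_\delta(\mathbf e)\to0$ as $\delta\to0$, uniformly on $K\cap\{1\le\eta\le\frac32\}$. For $t<\delta$, put $\tau=\tau_{\delta/t}$. Sum (15) along $t\Pi_k\mathbf e$ up to time $\tau$, and use (14):

$$\psi_t(\mathbf e)=\mathbf E[\psi_t(\Pi_\tau\mathbf e);\tau<\infty]+O(\delta)=\psi_\delta(\mathbf e)+o(1).$$

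The last error tends to zero with $\delta$, uniformly in $t<\delta$. Therefore $\psi_t(\mathbf e)$ converges, and we call its limit $c_*$. □

### 4.3 The Limit Law

**Proof of Theorem 2(b).** Work with the stationary solution, and let $N_k=\sum_{j=0}^{k-1}\beta'(\Delta_jz_j+\zeta_j)$. By (7),

$$T\theta'(\bar x_{0,T}-x^*)=N_T+\beta'(z_0-z_T).$$

The last term is bounded in probability, so it suffices to study $N_T/T$.

Fix $\alpha>0$ and put $t=\alpha/T$. By (12),

$$\mathbf E\big[e^{it\beta'(\Delta z+\zeta)}h(t(Mz+\zeta))\big]=h(tz)-tg_t(z), \tag{16}$$

where

$$g_t(z)=\mathbf E\Big[e^{it\beta'\Delta z}\Big\{\psi_t(Mz+\zeta)-\psi_t(Mz)+\frac{1-e^{it\beta'\zeta}}t\,h(t(Mz+\zeta))\Big\}\Big].$$

By (13), $|g_t(z)|\le C(1+\sqrt{|z|})$, which is $\mu$-integrable. Any sequence $T\to\infty$ has a subsequence along which $\psi_t\to\psi$. Since $\mathbf E\zeta=0$, along it $g_t\to g:=\mathcal P\psi-\psi$ in $L^1(\mu)$.

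We have $\psi(-z)=\overline{\psi(z)}$. Hence $\psi-(\operatorname{Re}c_*)|\eta|-i(\operatorname{Im}c_*)\eta$ vanishes on $K\cup(-K)$, and elsewhere it is bounded by $CD$. By (11),

$$\int g\,d\mu=\ell\operatorname{Re}c_*=:\Gamma\ge0. \tag{17}$$

This number does not depend on the subsequence.

Let $\Xi$ be any variable with $|\Xi|\le1$ that is determined by the noise before time $0$. It may depend on $T$. Put $\phi_k=\mathbf E[\Xi e^{itN_k}]$. Summing (16), and using $\int|1-h(tz)|\,d\mu\to0$, gives

$$\phi_k=\phi_0-t\sum_{j<k}\mathbf E[\Xi e^{itN_j}g(z_j)]+o(1),$$

uniformly for $k\le T$.

We may replace $g$ by $\Gamma$ in this sum. To see this, split the sum with $g-\Gamma$ into blocks of length $L$, and freeze $N_j$ at the start of each block. For fixed $L$, stationarity and dominated convergence show that freezing, and dropping an incomplete block, cost $o(1)$. What remains is at most

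$$\alpha\,\mathbf E\Big|\frac1L\sum_{j<L}g(z_j)-\Gamma\Big|,$$

which tends to zero as $L\to\infty$ by the ergodic theorem.

Thus $\phi_k=\phi_0-t\Gamma\sum_{j<k}\phi_j+o(1)$ uniformly. The discrete Gronwall inequality yields $\phi_T=e^{-\alpha\Gamma}\phi_0+o(1)$. Negative $\alpha$ follows by conjugation.

Taking $\Xi=1$ gives the Cauchy limit. Taking $\Xi$ to be the product of the exponentials of earlier windows gives joint independence by induction. Finally, $\Gamma=0$ would contradict Theorem 1. □

### 4.4 The Scale under Weak Fading

**Proof of Theorem 2(c).** We estimate the two factors in (17). All constants are now independent of $\varepsilon$. Define the quadratic forms

$$Q(z)=\mathbf E(\mathbf e'\Delta z)^2,\qquad S(z)=\sum_{k\ge0}Q(W^kz).$$

Both depend only on $y$ and are at most $C\varepsilon^2|y|^2$. They satisfy $S(Wz)=S(z)-Q(z)$. Put

$$\chi=\mathbf ES(\Delta\mathbf e),\qquad \omega=\mathbf E(\beta'\Delta\mathbf e)^2,\qquad c_0=\sqrt{\omega/\chi}.$$

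By (10) with $k=0$, $\chi$ is a positive multiple of $\varepsilon^4$.

The equation for $\beta=(\beta_x,\beta_\nu)$ reads $\gamma(2\beta_x-A'\beta_\nu)=\theta$ and $A\beta_x=0$. Hence $\beta_x=(\theta'r)r/(2\gamma)$ and

$$\omega=\tfrac14\varepsilon^2(\theta'r)^2\sum_{i,j}u_i^2a_{ij}^2r_j^2. \tag{18}$$

By hypothesis $\omega>0$, so $c_0$ is a positive multiple of $1/\varepsilon$.

*Step 1: $c_*=c_0+O(1)$.* By Lemma 4, the trajectory $t\Pi_k\mathbf e$ stays in the cone $|y|\le\kappa\eta$, where $\kappa=O(\varepsilon)$. On this cone define

$$\Phi(z)=e^{-c_0\eta}\big(1+\tfrac12c_0^2S(z)\big),\qquad Z=i\beta'\Delta z-c_0\mathbf e'\Delta z .$$

Then $\mathbf EZ=0$, $|Z|\le C\varepsilon\eta$ and $c_0^2S(Mz)\le C\varepsilon^2\eta^2$. The variables $\beta'\Delta\mathbf e$ and $\mathbf e'\Delta z$ are independent, since they involve $\hat F$ and $F$ respectively. Therefore

$$\begin{aligned}\mathbf EZ^2&=c_0^2Q(z)-\omega\eta^2+O(\varepsilon^3\eta^2),\\ \mathbf ES(Mz)&=S(z)-Q(z)+\chi\eta^2+O(\varepsilon^5\eta^2).\end{aligned}$$

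Expand $e^Z$ in the identity $e^{i\beta'\Delta z}\Phi(Mz)=e^{-c_0\eta}e^Z(1+\frac12c_0^2S(Mz))$. The terms in $Q$ cancel. So do the terms in $\omega$ and $\chi$, because $c_0^2\chi=\omega$. For small $\varepsilon$ we obtain

$$\big|\mathbf E[e^{i\beta'\Delta z}\Phi(Mz)]-\Phi(z)\big|\le C\varepsilon^3(\eta^2+\eta^3)e^{-c_0\eta/2}\le\frac{C\varepsilon^3\eta^2}{(1+c_0\eta)^3}.$$

The function $\Phi$ is bounded on the cone, and $\Phi(t\Pi_k\mathbf e)\to1$. Iterate the last inequality and apply (9) with $R=1/(c_0t)$. This gives $|h(t\mathbf e)-e^{-c_0t}|\le Ct$, which proves the claim.

*Step 2: $\ell=\pi^{-1}\gamma s\sqrt\chi\,(1+O(\varepsilon))$.* Let

$$\varphi(\eta)=\frac1{\gamma^2s^2+\chi\eta^2},\qquad f''=\varphi,\qquad f(0)=f'(0)=0.$$

The difference $f(\eta)-\pi|\eta|/(2\gamma s\sqrt\chi)$ grows logarithmically, so it is $\mu$-integrable. By (11),

$$\int(\mathcal Pf-f)\,d\mu=\frac{\pi\ell}{2\gamma s\sqrt\chi}. \tag{19}$$

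Let $z$ have law $\mu$, and now write $z^+=Mz+\zeta$. The variable $B=1+D(z)+|\zeta|$ has uniformly bounded moments. By (8),

$$|y|+|y^+|\le C(\varepsilon|\eta|+B),\qquad |\eta^+-\eta|\le C(\varepsilon^2|\eta|+B).$$

So $(\eta^+-\eta)^2$, $S(z)$ and $S(z^+)$ are all at most $CB^2/\varphi(\eta)$.

If $\tilde\eta$ lies between $\eta$ and $\eta^+$, then $|\eta|\le2|\tilde\eta|+CB$. Hence $|\eta^+-\eta|\le CB\varphi(\tilde\eta)^{-1/2}$. Since $\varphi^{-1/2}$ is $\sqrt\chi$-Lipschitz,

$$\varphi(\tilde\eta)/\varphi(\eta)=1+O(\varepsilon^2B^2). \tag{20}$$

Given $z$, the increment $\eta^+-\eta$ has mean zero and variance $\gamma^2s^2+Q(z+z^*)$. Also $\varphi(\eta)|Q(z+z^*)-Q(z)|\le C\varepsilon B$. Taylor's formula and (20) give

$$\int(\mathcal Pf-f)\,d\mu=\tfrac12\mathbf E\big[\varphi(\eta)(\gamma^2s^2+Q(z))\big]+O(\varepsilon). \tag{21}$$

To evaluate the term in $Q$, use stationarity and (20):

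$$\mathbf E[\varphi(\eta)S(z)]=\mathbf E[\varphi(\eta^+)S(z^+)]=\mathbf E[\varphi(\eta)S(z^+)]+O(\varepsilon^2).$$

Here $\mathbf E[S(z^+)\mid z]=S(z)-Q(z)+\mathbf E[S(\Delta z+\zeta)\mid z]$. Moreover,

$$\varphi(\eta)S(\eta\Delta\mathbf e)\le C,\qquad \varphi(\eta)S(\Delta y+\zeta)\le C\varepsilon^2B^2 .$$

By Cauchy–Schwarz for the form $S$, it follows that

$$\mathbf E[\varphi(\eta)Q(z)]=\mathbf E[\varphi(\eta)\chi\eta^2]+O(\varepsilon).$$

Thus (21) equals $\frac12+O(\varepsilon)$, and (19) proves the claim.

On multiplying the two estimates, $\chi$ cancels and $\Gamma=\gamma s\sqrt\omega/\pi+O(\varepsilon^2)$. With (18), this is (6). □

## 5. EXAMPLE

Wang and Elia (2014) demonstrate time averaging on the matrix

$$A=\begin{bmatrix}1&2&0&0\\0&2&0&1\\-1&0&0&1\\0&0&-1&1\end{bmatrix}.$$

They use $\gamma=0.1$ and Gaussian noise corresponding to $s=1$. The graph is connected and the rank is three, with

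$$u=\tfrac1{\sqrt3}(1,-1,1,0)',\qquad r=\tfrac1{\sqrt{13}}(2,-1,2,2)',\qquad \sum_{i,j}u_i^2a_{ij}^2r_j^2=\tfrac8{13}.$$

With exact gains, the error of the time average tends to zero. Now add uniformly distributed fading of small relative size $\varepsilon$. By Theorem 2, the four coordinate errors converge to centered Cauchy laws with scales

$$\frac{\sqrt2\,\varepsilon}{130\pi}\,(2,1,2,2)+O(\varepsilon^2).$$

In the limit, each error exceeds its scale in absolute value with probability one half. The theorem does not say how long a window is needed to observe this.

## 6. CONCLUSIONS

Under (A1)–(A4), any positive level of fading prevents the time average from settling, for every network of the kind considered in Section 3. For the Wang–Elia solver under the hypotheses of Theorem 2, the remaining error is asymptotically Cauchy, and a median of window averages makes it arbitrarily small. We have not determined the limit behavior for larger nullity or strong fading, where only Theorem 1 applies. The transition from nonsingular to singular matrices at a fixed fading level also remains open.
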